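# Dual Consensus ADMM with a Smooth Aggregate Cost: Adversarial Schedules, Nonconvex Agents and an Exact Penalty Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual consensus ADMM lets a network of agents minimize a sum of private costs plus a cost on their aggregate output, as required in distributed $\mathcal H_2$ control design. Grontas, Fisher and Dörfler proved its convergence for convex costs and synchronous agents on a fixed connected graph. We relax both requirements without changing the update rules. We assume that the aggregate cost is convex and smooth, that the objective has bounded sublevel sets, and that the two constant penalties obey explicit bounds. For convex local costs, convergence persists under any pattern of sleeping agents and failing undirected links, provided the links used infinitely often connect the network. For arbitrary closed local costs, the primal and dual iterates asymptotically satisfy the stationarity conditions if the network is connected over windows of bounded length. On every fixed connected graph, we determine exactly the penalties for which this nonconvex guarantee holds. With a hard coupling constraint, both extensions can fail for every choice of penalties. Convex problems of that kind are recovered by running the same iteration on a lifted problem, given one distinguished agent and either a nonempty bounded primal-dual solution set or a known bound on one solution.

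## I. Introduction

Coordinating many devices so that their total response follows a prescribed model, while each respects its own limits, is a recurring task in power systems. System level synthesis [2] with the simple pole approximation [3] turns this task into a finite-dimensional program whose agents interact only through a sum. Grontas, Fisher and Dörfler [1] solve that program by a dual consensus version of the alternating direction method of multipliers (ADMM), extending [4], [5]. They prove that the dual iterates converge and that the primal iterates approach the set of minimizers. Their theorem needs convex costs and a fixed graph on which all agents update together. In practice devices go offline, links fail, and designs may involve discrete choices or sparsity limits.

Variants of ADMM tolerate failures that occur at random [6], [7]. On deterministically changing graphs, methods for coupled problems use vanishing steps [8], a growing number of exchanges per iteration [9], or strongly convex local costs [10]. Closest to our convex result is Pang's asynchronous Dykstra method [11]. It treats the dual of our problem for a quadratic aggregate cost, in cycles of bounded length that connect the network. For consensus alone, no bound on the time between bidirectional contacts is needed [12], and this extends to scalar, differentiable, strictly convex optimization [13]. We know of no such result for dual consensus ADMM.

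Nonconvex ADMM is well understood when one block is smooth [14]–[16], including the sharing problem with a central coordinator [15]. Themelis and Patrinos [17] found tight penalty bounds in the smooth-block setting. With nonsmooth terms in both blocks, ADMM can cycle [18]. Viewed as a splitting method, dual consensus ADMM has a nonsmooth term in each block, because the network constraints accompany the aggregate cost. The bounds of [17] therefore do not determine its admissible penalties.

Our main contribution is Theorem 1, which concerns a smooth convex aggregate cost, bounded sublevel sets and explicitly bounded penalties. For convex agents, it gives the conclusions of [1] under the connectivity condition of [12]. If the network is connected over bounded windows, it also gives a last-iterate rate for convex agents and asymptotic stationarity for nonconvex ones. The penalties do not depend on the window length. Theorem 2 handles nonsmooth convex aggregate costs by a lifting, under a boundedness condition. Theorem 3 shows that our penalty range is exact on every fixed connected graph, and that Theorem 1 fails without smoothness. These results do not replace [1] for convex problems on a fixed graph, where that theorem permits all penalties and nonsmooth costs directly.

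Section II states the problem and the communication model. Section III proves the convergence results, Section IV gives the examples that delimit them, and Section V concludes.

*Notation:* We write $\mathcal I_{\mathcal X}$ for the indicator of a set $\mathcal X$, $f^\star$ for the conjugate of $f$, and $\operatorname{Prox}_g^{\alpha}(w)=\arg\min_{w'}\{g(w')+\frac\alpha2\|w'-w\|^2\}$. Closed means lower semicontinuous. Vectors without an agent index are stacked over the agents, and $N\times N$ matrices act on them blockwise. We put $\|v\|_M^2=\langle v,Mv\rangle$. For a set $\mathcal S$, $x^k\to\mathcal S$ means $\operatorname{dist}(x^k,\mathcal S)\to0$. The letter $C$ denotes constants independent of $k$.

## II. Problem Formulation and Background

Agents $\mathcal N=\{1,\dots,N\}$, with $N\ge2$, seek to solve
$$
\underset{x_1,\dots,x_N}{\text{minimize}}\quad J(x):=\sum_i f_i(x_i)+g\Big(\sum_iQ_ix_i\Big),\tag{1}
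$$
where $x_i\in\mathbb R^{n_i}$ and $Q_i\in\mathbb R^{m\times n_i}$. We abbreviate $f(x)=\sum_if_i(x_i)$. For convex data, the dual problem is
$$
\underset{y}{\text{maximize}}\quad-\sum_if_i^\star(-Q_i^Ty)-g^\star(y).\tag{2}
$$

A *schedule* specifies, for each iteration $k$, a set $\mathcal A_k$ of active agents and a set $\mathcal E_k$ of undirected edges between them. Messages cross these edges in both directions within the iteration. Agent $i$ has neighbors $\mathcal N_i^k$ and degree $d_i^k$, possibly zero. We call the schedule

- *recurrent* if the edges that occur infinitely often form a connected graph on $\mathcal N$;
- *$T$-connected* if the edges of any $T$ consecutive iterations form a connected graph on $\mathcal N$;
- *fixed* if all agents are always active on the same connected graph.

Each property implies those above it. Recurrence is necessary for solving every instance from every starting time. Without it, the network eventually splits into groups that never communicate again.

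The theorem of [1] assumes a fixed schedule, closed proper convex costs, a primal-dual solution with zero duality gap, and a local boundedness property of the subproblem solutions.

## III. Main Results

We first state the algorithm and our hypotheses and relate them to control design. We then prove convergence and turn to hard coupling constraints.

### A. Dual Consensus ADMM on a Schedule

**Algorithm 1.** Choose $\sigma,\rho>0$, set $p_i^0=0$, and take any $y_i^0,z_i^0,s_i^0\in\mathbb R^m$. At iteration $k$, inactive agents keep all their variables. Each active agent exchanges $y_i^k$ with its neighbors, sets $\kappa_i^k=\sigma+2\rho d_i^k$, and computes
$$
\begin{aligned}
p_i^{k+1}&=p_i^k+\rho\sum_{j\in\mathcal N_i^k}(y_i^k-y_j^k),\\
s_i^{k+1}&=s_i^k+\sigma(y_i^k-z_i^k),\\
r_i^{k+1}&=\rho\sum_{j\in\mathcal N_i^k}(y_i^k+y_j^k)+\sigma z_i^k-p_i^{k+1}-s_i^{k+1},\\
x_i^{k+1}&\in\arg\min_{x_i}\Big\{f_i(x_i)+\tfrac1{2\kappa_i^k}\|Q_ix_i+r_i^{k+1}\|^2\Big\},\\
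y_i^{k+1}&=(Q_ix_i^{k+1}+r_i^{k+1})/\kappa_i^k,\\
z_i^{k+1}&=\tfrac1\sigma s_i^{k+1}+y_i^{k+1}-\tfrac1{N\sigma}\operatorname{Prox}_g^{1/(N\sigma)}\big(N(s_i^{k+1}+\sigma y_i^{k+1})\big).
\end{aligned}
$$

On a fixed schedule this is Algorithm 2 of [1]. The box-doubling step used there selects a minimizer of the $x_i$-subproblem, and we allow every selection. Since edges are undirected, $\sum_ip_i^k=0$ for all $k$.

**Assumption 1.**
1. Each $f_i$ is proper and closed, but need not be convex.
2. The function $g$ is convex and has an $L$-Lipschitz gradient, with $L>0$.
3. The sublevel sets of $J$ are bounded. $\square$

**Assumption 2.** One of the following holds.

**(S)** The schedule is recurrent, $\sigma\le 1/(8NL)$, and $\rho d_i^k\le\sigma/32$ for all $i,k$.

**(F)** The schedule is fixed, with degree matrix $D$ and adjacency matrix $A$, and
$$
\rho\,\lambda_{\max}(D+3A)<2\sigma\,\frac{1-\sigma NL}{2+\sigma NL}.\tag{3}
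$$
$\square$

For example, $\sigma=1/(8NL)$ and $\rho=\sigma/(32N)$ are admissible for every recurrent schedule.

Let $\mathcal S$ be the set of $\bar x\in\operatorname{dom}J$ such that, with $\bar y=\nabla g(\sum_iQ_i\bar x_i)$,
$$
f_i(\bar x_i)\le f_i(x_i)+\langle\bar y,Q_i(x_i-\bar x_i)\rangle+\tfrac1{2\sigma}\|Q_i(x_i-\bar x_i)\|^2\quad\text{for all }i,\ x_i.\tag{4}
$$
We call these points *stationary*. By convexity of $g$, they satisfy $J(x)\ge J(\bar x)-C\|x-\bar x\|^2$ for all $x$. They need not be minimizers when $J$ is nonconvex.

### B. Distributed Optimal Control Design

In the $\mathcal H_2$ model matching problem of [1], $x_i$ collects the coefficients of the closed-loop responses of device $i$. The vector $Q_ix_i$ is its truncated impulse response, and $f_i$ is the indicator of a polyhedron encoding the synthesis equations and device limits. The matching cost $g(w)=\|w-w_{\rm des}\|^2$ satisfies Assumption 1.2 with $L=2$. Assumption 1.3 holds, for instance, if the coefficients are bounded.

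Assumption 1.1 also permits a limit on the number of poles that a device uses, or a finite catalog of controllers. The additional equality constraints across devices considered in [1] make $g$ nonsmooth. They can be penalized quadratically, or treated exactly as in Section III-D.

### C. Convergence Analysis

We use two standard facts.

**Lemma 1.** Let $\varphi$ be convex.
1. If $\nabla\varphi$ is $c$-Lipschitz, then $\varphi^\star$ is strongly convex and [21, Th. 18.15]
$$
\tfrac1{2c}\|\nabla\varphi(w')-\nabla\varphi(w)\|^2\le\varphi(w')-\varphi(w)-\langle\nabla\varphi(w),w'-w\rangle\le\tfrac c2\|w'-w\|^2.
$$
2. If $\varphi(\bar x)$ is finite and $\varphi(x)\ge\varphi(\bar x)+\langle e,x-\bar x\rangle-C\|x-\bar x\|^2$ for all $x$, then this also holds with $C=0$. $\square$

The second fact follows by testing at $\bar x+t(x-\bar x)$ and letting $t\downarrow0$.

Multiplying $f_i,g,y,z$ by $\sigma$ and dividing both penalties by $\sigma$ leaves $x,p,s,r$ unchanged. In the proofs of Lemmas 2–3 and Theorem 1, **we therefore take $\sigma=1$**. Under (S), set $c=1/8$. Under (F), choose $c\in(NL,1)$ so that (3) remains true with $c$ in place of $NL$.

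Put $\gamma_0(w_i)=g(Nw_i)/N$ and $\gamma(w)=\sum_i\gamma_0(w_i)$. Both functions have $NL$-Lipschitz gradients, and Jensen's inequality gives
$$
\gamma(w)\ge g\Big(\sum_iw_i\Big).\tag{5}
$$
Let $\Lambda_k$ be $\rho$ times the Laplacian at iteration $k$. Define
$$
q_i^k=Q_ix_i^k,\qquad u^k=y^k-z^k,\qquad w^k=s^k+u^k,\qquad h^k=q^k-p^k-w^k,
$$
$$
E_k=\|y^k\|_{\Lambda_k}^2,\qquad R_k^2=\|u^k\|^2+\|h^k\|^2+E_k+\|y^{k+1}-y^k\|^2.
$$
Every agent is active infinitely often. All relations below are understood after an initial segment in which each agent has been active twice.

**Lemma 2.** Under Assumptions 1 and 2, every subproblem has a minimizer. Moreover, $z^k=\nabla\gamma(w^k)$ and
$$
f_i(x_i^k)\le f_i(x_i)+\langle y_i^k,Q_ix_i-q_i^k\rangle+\tfrac12\|Q_ix_i-q_i^k\|^2\quad\text{for all }i,\ x_i.\tag{6}
$$
For one active agent, suppress $i,k$, mark updated values by $+$, and put $v=z^+-z$ and $\pi=p^+-p$. Then $w^+=w+u^+$ and
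$$
\|v\|\le NL\|u^+\|,\qquad \gamma_0(w^+)-\gamma_0(w)\le\langle z^+,u^+\rangle-\tfrac1{2c}\|v\|^2,\tag{7}
$$
$$
h^+=v+2\rho d\,(y^+-y)+\pi,\qquad \|y^+-y\|\le(1+c)\|u^+\|+\|u\|.\tag{8}
$$

*Proof.* We have $\kappa_i^kL<1$. This is immediate under (S). Under (F), $\rho d_i\le\rho\lambda_{\max}(D+3A)<1-c$, so $\kappa_iL<c(3-2c)/N<1$.

Fix the other agents at points of their domains. By the upper bound in Lemma 1.1, the subproblem objective of agent $i$ is at least $J$ minus a constant. It is thus proper and closed with bounded sublevel sets, and attains its minimum.

At an update, $q^++r^+=\kappa y^+$. Expanding the square in the subproblem and using $\kappa\ge1$ gives (6). The last step of the algorithm says that $Nw^+$ is the displayed proximal point, whose optimality condition is $z^+=\nabla g(Nw^+)$. Both relations persist while the agent is inactive.

Since $s^+=w$, we have $w^+=w+u^+$, and (7) follows from Lemma 1.1. Substituting $r^+=2\rho dy-\pi+z-p^+-w$ into $h^+=\kappa y^+-r^+-p^+-w^+$ gives the identity in (8). The inequality follows from $y^+-y=v+u^+-u$. $\blacksquare$

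The usual convergence proof for ADMM measures the distance to a saddle point in a norm that depends on the graph. We use the cost instead, as in resource allocation on changing networks [11], [19]. We add quadratic corrections, as is customary for nonconvex ADMM [14]–[17].

Let $\tau(k)$ be the largest index such that every agent is active at least twice in iterations $\tau(k),\dots,k-1$. Then $\tau(k)\to\infty$, and $\tau(k)\ge k-2T$ on a $T$-connected schedule.

**Lemma 3.** Under Assumptions 1 and 2, there is a nonincreasing sequence $V^k$, defined for all large $k$, such that
$$
V^k\ge J(x^k),\tag{9}
$$
$$
\big|V^k-f(x^k)-\gamma(w^k)-\langle z^k,h^k\rangle\big|\le CR_k^2,\tag{10}
$$
$$
R_k^2\le C\big(V^{\tau(k)}-V^{k+1}\big).\tag{11}
$$

*Proof under (S).* In the single-agent notation of Lemma 2, define
$$
W=f_i(x)+\gamma_0(w)+\langle z,h\rangle,\qquad V_i=W+\tfrac{17}8\|h\|^2+\tfrac{13}{64}\|u\|^2,
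$$
and let $V^k=\sum_iV_i^k$. Then (10) is clear. Lemma 1.1 gives $V^k\ge f(x^k)+\gamma(w^k+h^k)$. Since $\sum_i(w_i^k+h_i^k)=\sum_iq_i^k$, (9) follows from (5).

For an active agent, put $\delta=q^+-q=\pi+u^++h^+-h$. Apply (6) after the update, testing at the previous $x$:
$$
f_i(x^+)-f_i(x)\le-\langle y^+,\delta\rangle+\tfrac12\|\delta\|^2=-\langle z^+,\delta\rangle-\tfrac12\|u^+\|^2+\tfrac12\|\delta-u^+\|^2.
$$
Adding (7) and using $z^+=y-u+v$ yields
$$
\begin{aligned}
W^+-W\le{}&-\langle y,\pi\rangle-\tfrac12\|u^+\|^2+\langle u,\pi\rangle\\
&+\Big[\langle v,h-\pi\rangle-\tfrac1{2c}\|v\|^2\Big]+\tfrac12\|h^+-(h-\pi)\|^2.
\end{aligned}
$$
Here $\langle u,\pi\rangle\le\frac18\|u\|^2+2\|\pi\|^2$. The bracket is at most $\frac1{16}\|h-\pi\|^2$, and the last term is at most $\|h^+\|^2+\|h-\pi\|^2$. Since $\|h-\pi\|^2\le2\|h\|^2+2\|\pi\|^2$,
$$
V_i^+-V_i\le-\langle y,\pi\rangle-\tfrac{19}{64}\|u^+\|^2-\tfrac5{64}\|u\|^2+\tfrac{25}8\|h^+\|^2+\tfrac{33}8\|\pi\|^2.
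$$

By (7), (8) and $2\rho d\le\frac1{16}$, we have $\|h^+\|\le\frac15\|u^+\|+\frac1{16}\|u\|+\|\pi\|$. The Cauchy–Schwarz inequality with weights $\frac15,\frac1{16},\frac18$, whose sum is below $\frac25$, gives
$$
\tfrac{25}8\|h^+\|^2\le\tfrac14\|u^+\|^2+\tfrac5{64}\|u\|^2+10\|\pi\|^2.
$$
Consequently,
$$
V_i^+-V_i\le-\langle y,\pi\rangle-\tfrac3{64}\|u^+\|^2+\tfrac{113}8\|\pi\|^2.
$$

An inactive agent has $\pi=0$ and keeps its value of $V_i$. The stacked increments $\pi$ equal $\Lambda_ky^k$, and $\|\Lambda_ky^k\|^2\le E_k/16$ because $\|\Lambda_k\|\le2\rho\max_id_i^k$. Summing over the agents gives
$$
V^{k+1}-V^k\le-\tfrac3{64}\sum_{i\in\mathcal A_k}\|u_i^{k+1}\|^2-\tfrac{15}{128}E_k.\tag{12}
$$
By (7) and (8), the contribution of an agent to $R_k$, apart from $E_k$, is bounded in terms of $u^+$ and $\pi$ at its last two activations before $k$, and at $k$ if it is active. Hence (12) implies (11).

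*Proof under (F).* We now use stacked vectors. Put
$$
\Lambda=\rho(D-A),\qquad B=\rho(D+A),\qquad K=I+B+\Lambda,\qquad a=\frac c{2+c},
$$
and write $\|\cdot\|_*=\|\cdot\|_{K^{-1}}$. Both $B$ and $\Lambda$ are positive semidefinite, and $K=\operatorname{diag}(\kappa_i)$. Our choice of $c$ gives the equivalent inequalities
$$
2B-\Lambda\preceq(1-3a)I,\qquad K\succeq3(aI+B).\tag{13}
$$
For $t>0$, maximizing $2\langle\beta,z+By\rangle-\|\beta\|^2_{tI+B}$ over $\beta$ shows that
$$
\|z+By\|^2_{(tI+B)^{-1}}\le\|z\|^2/t+\|y\|_B^2.\tag{14}
$$
As $K\succeq I+B$, the quadratic form $\Gamma(y,z)=\|z\|^2+\|y\|_B^2-\|z+By\|_*^2$ is nonnegative.

Suppress $k$ and mark values at $k-1$ by a prime. Define
$$
\Delta y=y-y',\qquad v=z-z',\qquad \xi=z+By,\qquad \eta=\xi-\xi'=v+B\Delta y,
$$
$$
P=\tfrac12\big(\|y\|_\Lambda^2+\|u\|^2+\Gamma(y,z)\big)=\tfrac12\|y\|_K^2-\tfrac12\|\xi\|_*^2-\langle z,u\rangle,
$$
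$$
U=f(x)+\gamma(w)+\langle\xi,K^{-1}\eta\rangle+\tfrac12\|\eta\|_*^2,\qquad V=U+\tfrac12P-\tfrac c4\|u\|^2.
$$

We first show that $V$ decreases. Identity (8) reads $h=\eta+\Lambda y$, which gives $q^k+r^{k+1}=\xi^k+\eta^k$. Comparing $x$ with $x'$ in the subproblems therefore yields
$$
f(x)+\tfrac12\|y\|_K^2\le f(x')+\tfrac12\|\xi'+\eta'\|_*^2.
$$Together with (7) and $\xi'=\xi-\eta$, this implies
$$
U-U'\le-P+\|\eta\|_*^2-\tfrac1{2c}\|v\|^2.\tag{15}
$$
Apply the parallelogram identity to $\|\cdot\|^2_\Lambda$ and $\Gamma$, and discard $\Gamma(y+y',z+z')\ge0$:
$$
\tfrac12(P+P')\ge\tfrac14\big(\|u\|^2+\|u'\|^2\big)+\tfrac18\big(\|y+y'\|_\Lambda^2+\|\Delta y\|_{\Lambda+B}^2+\|v\|^2-\|\eta\|_*^2\big).\tag{16}
$$
By (13) and (14), $3\|\eta\|_*^2\le\|v\|^2/a+\|\Delta y\|_B^2$. Combining this with (15) and (16) gives
$$
\begin{aligned}
V-V'\le{}&-\tfrac{1+c}4\|u\|^2-\tfrac{1-c}4\|u'\|^2+\tfrac{1+c}{4c}\|v\|^2\\
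&+\tfrac18\langle\Delta y,(2B-\Lambda)\Delta y\rangle-\tfrac18\|y+y'\|_\Lambda^2.
\end{aligned}
$$
From (8), $\|\Delta y\|^2\le(2+c)\big((1+c)\|u\|^2+\|u'\|^2\big)$. Since $1-3a=2(1-c)/(2+c)$, (13) now yields
$$
V-V'\le-\tfrac{1+c}{4c}\big(c^2\|u\|^2-\|v\|^2\big)-\tfrac18\|y+y'\|_\Lambda^2.\tag{17}
$$
Because $\|v\|\le NL\|u\|$ and $NL<c$, the decrease controls $\|u\|^2$ and $\|y+y'\|^2_\Lambda$. Using (8), $2y=(y+y')+\Delta y$ and $h=\eta+\Lambda y$, we obtain (11) with $\tau(k)=k-2$.

Next, $K^{-1}\xi=y-K^{-1}(\Lambda y+u)$. This gives $0\le P\le E_k+\|u\|^2$ and
$$
\langle\xi,K^{-1}\eta\rangle=\langle z,h\rangle+\langle u,h\rangle-E_k-\langle\Lambda y+u,K^{-1}\eta\rangle.
$$
Since $\|\Lambda y\|+\|\eta\|\le CR_k$, (10) follows.

For (9), put $\beta=K^{-1}\eta$ and $\omega=(I+B)\beta=\eta-\Lambda\beta$. Then $\sum_i(w_i+\omega_i)=\sum_iq_i$ and $\langle\xi,\beta\rangle=\langle z,\omega\rangle+\langle u,B\beta\rangle$. Lemma 1.1, (5) and $P\ge\frac12\|u\|^2$ imply
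$$
V-J(x)\ge\langle u,B\beta\rangle+\tfrac{1-c}4\|u\|^2+\tfrac12\|\beta\|_K^2-\tfrac c2\|\omega\|^2.
$$
Minimizing over $u$ and using (13) bounds the right side below by $\frac12\langle\beta,\psi(B)\beta\rangle$, where
$$
\psi(t)=3(a+t)-c(1+t)^2-\frac{2t^2}{1-c}.
$$
Entrywise, $0\le B\le\rho(D+3A)$, so the eigenvalues of $B$ lie in $[0,1-3a]$. The function $\psi$ is concave, and
$$
\psi(0)=\frac{c(1-c)}{2+c}>0,\qquad\psi(1-3a)=\frac{(1-c)(2-c)^2}{(2+c)^2}>0.
$$
Thus $\psi(B)\succeq0$, which proves (9). $\blacksquare$

We can now prove the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, together with at least one of the following:

- (a) each $f_i$ is convex or has a finite set as its domain;
- (b) $g$ is quadratic and $J$ is convex;
- (c) the schedule is $T$-connected for some $T$.

Then every run of Algorithm 1 has these properties.

1. The sequence $x^k$ is bounded, its limit points lie in $\mathcal S$, and $J(x^k)$ converges. For every $i$,
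$$
y_i^k-\nabla g\Big(\sum_jQ_jx_j^k\Big)\to0,\qquad z_i^k-y_i^k\to0.
$$
2. If $J$ is convex, then $x^k\to\arg\min J$ and $J(x^k)\to\min J$. If all $f_i$ are convex, then $y_i^k$ and $z_i^k$ converge to the unique maximizer of (2).
3. If all $f_i$ are convex and (c) holds, then $J(x^k)-\min J=O(1/k)$. The error decays geometrically if, in addition, the $f_i$ are indicators of polyhedra and $g$ is quadratic. $\square$

*Proof.* **Boundedness.** Assumption 1 implies that $J$ attains a finite minimum. By Lemma 3, $V^k$ decreases to a finite limit $V^\infty$, $R_k\to0$, and $x^k$ is bounded. Put $\hat w^k=w^k+h^k=q^k-p^k$. By (10) and Lemma 1.1,
$$
V^k=f(x^k)+\gamma(\hat w^k)+O(R_k^2).\tag{18}
$$
Since $f$ is bounded below on bounded sets, $\gamma(\hat w^k)$ is bounded above.

Take $y^\circ$ in the relative interior of $\operatorname{dom}g^\star$, and let $\Pi$ be the orthogonal projection onto $\mathcal V=\operatorname{span}(\operatorname{dom}g^\star-y^\circ)$. The function
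$$
g_0(\omega):=g(\omega)-\langle y^\circ,\omega\rangle=\sup_{y\in\mathcal V}\{\langle y,\omega\rangle-g^\star(y^\circ+y)\}
$$
depends only on $\Pi\omega$. As $g^\star$ is bounded on a relative neighborhood of $y^\circ$, we have $g_0(\omega)\ge\alpha\|\Pi\omega\|-C$ for some $\alpha>0$.

The sum $\sum_i\hat w_i^k=\sum_iq_i^k$ is bounded, so $\sum_ig_0(N\hat w_i^k)$ is bounded above. Hence $\Pi\hat w_i^k$ and $\Pi w_i^k$ are bounded. The gradient $\nabla g(\omega)$ depends only on $\Pi\omega$ and lies in $y^\circ+\mathcal V$. It follows that $z^k$ and $y^k$ are bounded, that all $z_i^k$ lie in $y^\circ+\mathcal V$, and, by (10), that
$$
f(x^k)+\gamma(w^k)\to V^\infty.\tag{19}
$$

**Agreement.** We claim that $z_i^k-z_j^k\to0$ for all $i,j$. Under (c), follow a path formed by edges used in iterations $k,\dots,k+T-1$. The definition of $R_l$ gives
$$
\|y_i^k-z_j^k\|+\|z_i^k-z_j^k\|\le C\bar R_k,\qquad\bar R_k:=\sum_{l=k}^{k+T-1}R_l,\tag{20}
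$$
which proves the claim.

Under (a) or (b), we wait for the first contact between agents that disagree. This device is familiar from unrestricted products of paracontractions [20]. Suppose that along a subsequence $z^k\to\bar z$, where the blocks of $\bar z$ are not all equal. Call an edge $\{i,j\}$ *crossing* if $\bar z_i\ne\bar z_j$. By recurrence, there is a first $l=l(k)\ge k$ for which $\mathcal E_l$ contains a crossing edge.

Let $\Delta$ denote the value at $l$ minus the value at $k$. Since $\Lambda_t\bar z=0$ for $k\le t<l$, we have $\langle\bar z,\Delta p\rangle=0$. Define
$$
G_f=\Delta f+\langle y^k,\Delta q\rangle,\qquad G_\gamma=\Delta\gamma-\langle z^k,\Delta w\rangle.
$$
Using $\Delta q-\Delta w=\Delta p+\Delta h$, we obtain
$$
G_f+G_\gamma=\Delta(f+\gamma)+\langle y^k-\bar z,\Delta q\rangle-\langle z^k-\bar z,\Delta w\rangle+\langle\bar z,\Delta h\rangle\to0.\tag{21}
$$
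Here we used (19), $h^k\to0$, boundedness of $q^k$ and $\Pi w_i^k$, and $z_i^k-\bar z_i\in\mathcal V$. No bound on $l-k$ is needed.

Under (a), $G_f\ge0$ for large $k$. For a convex $f_i$, its contribution is nonnegative by (6) and Lemma 1.2. For an $f_i$ with finite domain, note that $q^{k+1}-q^k\to0$, because the increments of $p$, $w$ and $h$ vanish. Thus $q_i^k$ is eventually constant, and (6) again applies. Lemma 1.1 gives $G_\gamma\ge\|\Delta z\|^2/(2c)$, so (21) implies $\Delta z\to0$.

Under (b), let $H\succeq0$ be the Hessian of $g$. By (6), convexity of $g$, and Lemma 1.2 applied to $J$,
$$
\Delta J\ge\Big\langle\nabla g\Big(\sum_iq_i^k\Big),\sum_i\Delta q_i\Big\rangle-\langle y^k,\Delta q\rangle.
$$
Equivalently, $G_f\ge-\frac12\|\sum_i\Delta q_i\|_H^2$. The vector $\sum_i\Delta q_i$ is bounded and equals $\sum_i\Delta w_i+o(1)$. Since $G_\gamma=\frac N2\sum_i\|\Delta w_i\|_H^2$,
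$$
G_f+G_\gamma\ge\tfrac12\sum_{i<j}\|\Delta w_i-\Delta w_j\|_H^2-o(1).
$$
Thus (21) implies $\Delta z_i-\Delta z_j=NH(\Delta w_i-\Delta w_j)\to0$.

In both cases, $y_i^l-y_j^l\to\bar z_i-\bar z_j$ for all $i,j$. The crossing edge then keeps $E_l$ bounded away from zero, contradicting $R_l\to0$. This proves the claim.

**Limit points.** Every subsequence has a further subsequence along which $x^k\to\bar x$, $\Pi\hat w_i^k\to\bar w_i$, and all $y_i^k,z_i^k$ tend to a common $\bar y$. Then $\nabla g(N\bar w_i)=\bar y$, so each $N\bar w_i$ minimizes $g-\langle\bar y,\cdot\rangle$. Their mean $\sum_i\bar w_i=\Pi\sum_iQ_i\bar x_i$ is also a minimizer. Therefore $\bar y=\nabla g(\sum_iQ_i\bar x_i)$ and
$$
\gamma(\hat w^k)-g\Big(\sum_iq_i^k\Big)\to\frac1N\sum_ig_0(N\bar w_i)-g_0\Big(\sum_i\bar w_i\Big)=0.
$$
By (18), $J(x^k)\to V^\infty$. Taking the lower limit in (6) gives $\bar x\in\mathcal S$. This proves part 1.

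Testing (6) at $\bar x_i$ also shows that $f(x^k)\to f(\bar x)$ along the subsequence, so $V^\infty=J(\bar x)$. If $J$ is convex, Lemma 1.2 shows that $\bar x$ is a minimizer. If all $f_i$ are convex, it gives $-Q_i^T\bar y\in\partial f_i(\bar x_i)$, so $(\bar x,\bar y)$ is a primal-dual solution. The dual maximizer is unique because $g^\star$ is strongly convex. This proves part 2.

**Rates.** By (5), the convex problem
$$
\underset{x,w}{\text{minimize}}\quad f(x)+\gamma(w)\qquad\text{subject to}\quad\sum_iw_i=\sum_iQ_ix_i\tag{22}
$$
has value $\min J$, attained with equal $w_i$. Let $(x^*,w^*)$ be any minimizer, $q_i^*=Q_ix_i^*$, and $\delta_k=V^k-\min J\ge0$. The subgradient inequalities at $x^k$ and $w^k$, together with (10), give
$$
\delta_k\le\sum_i\langle y_i^k-z_1^k,q_i^*-q_i^k\rangle+\sum_i\langle z_i^k-z_1^k,\hat w_i^k-w_i^*\rangle+CR_k^2.\tag{23}
$$
The terms involving $z_1^k$ cancel because both $(x^k,\hat w^k)$ and $(x^*,w^*)$ are feasible for (22).

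For a fixed minimizer, (20) and the boundedness established above yield $\delta_k\le C\bar R_k$. By (11),
$$
\bar R_k^2\le C(\delta_{k-2T}-\delta_{k+T}).\tag{24}
$$
Sampling $\delta_k$ every $3T$ iterations gives a nonincreasing sequence with $a_{n+1}^2\le C(a_n-a_{n+1})$. While it is positive, distinguishing whether $a_{n+1}\le a_n/2$ shows that
$$
1/a_{n+1}-1/a_n\ge\min\{1/a_0,\,1/(2C)\}.
$$
Thus $\delta_k=O(1/k)$, and (9) gives the first rate.

In the polyhedral case, (22) is a convex quadratic program. Expanded about a minimizer, its cost gap at a feasible point is a nonnegative linear term plus the squared norm of an affine map. The minimizers are the feasible points where both vanish. Hoffman's lemma [22] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. Hence the distance to the minimizers is at most $C(\mathrm{gap}+\sqrt{\mathrm{gap}})$.

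Choose in (23) the minimizer nearest to $(x^k,\hat w^k)$. By (18) and (20),
$$
\delta_k\le C\bar R_k\sqrt{\delta_k+R_k^2}+CR_k^2,
$$
so $\delta_k\le C\bar R_k^2$. With (24), this gives $(1+C)\delta_{k+T}\le C\delta_{k-2T}$, which proves geometric decay. $\blacksquare$

**Remark 1.** Under (S) with (a) or (b), an adversary may activate one edge at a time, partition the network for arbitrarily long periods, and remove edges permanently, subject only to recurrence. Agents need not remember their neighbors or detect these events. For convex $f_i$, part 2 is precisely the conclusion of [1].

### D. Hard Coupling Constraints

Now let $f_i$ and $g$ be arbitrary closed proper convex functions. We use the classical idea of imposing a zero duality gap as a constraint, after which a quadratic penalty is exact. The difficulty is to make all copies of the multiplier agree using a single $m$-dimensional sum. One concave local term achieves this, and Theorem 1 permits such a term.

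First absorb $g$ into agent 1: replace $x_1$ by $(x_1,\omega)$, $f_1$ by $f_1(x_1)+g(\omega)$, and $Q_1$ by $[Q_1\ {-I}]$. The problem becomes the minimization of $\sum_if_i(x_i)$ subject to $\sum_iQ_ix_i=0$, with the same dual. For $M\in(0,\infty]$, give agent $i$ the variable $(x_i,\lambda_i,t_i)$ and the closed convex set
$$
\mathcal C_i=\big\{(x_i,\lambda_i,t_i): f_i(x_i)+f_i^\star(-Q_i^T\lambda_i)\le t_i,\ \|x_i\|\le M,\ \|\lambda_i\|\le M\big\}.
$$
Define $\hat g=\|\cdot\|^2$ on $\mathbb R^{2m+1}$ and
$$
\begin{aligned}
\hat f_1&=\mathcal I_{\mathcal C_1}-N\|\lambda_1\|^2,&\hat Q_1(x_1,\lambda_1,t_1)&=(Q_1x_1,\ t_1,\ -N\lambda_1),\\
\hat f_i&=\mathcal I_{\mathcal C_i}+\|\lambda_i\|^2,&\hat Q_i(x_i,\lambda_i,t_i)&=(Q_ix_i,\ t_i,\ \lambda_i),\qquad i\ge2.
\end{aligned}\tag{25}
$$

**Theorem 2.** Let $f_i$ and $g$ be closed, proper and convex, and let a primal-dual solution exist with zero duality gap. Take either a finite $M$ such that one solution satisfies the bounds in the sets $\mathcal C_i$, or $M=\infty$ if the primal-dual solution set is bounded. Run Algorithm 1 on (25) with any recurrent schedule, $\sigma\le1/(16N)$ and $\rho d_i^k\le\sigma/32$.

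Then $x^k$ converges to the set of primal minimizers, each $\lambda_i^k$ converges to the set of dual maximizers, and $\lambda_i^k-\lambda_j^k\to0$. $\square$

*Proof.* Put $\mu_i=\lambda_i-\lambda_1$. Expanding the squares gives
$$
\sum_{i\ge2}\|\lambda_i\|^2-N\|\lambda_1\|^2+\Big\|\sum_{i\ge2}\lambda_i-N\lambda_1\Big\|^2=\sum_{i\ge2}\|\mu_i\|^2+\Big\|\sum_{i\ge2}\mu_i\Big\|^2.
$$
The lifted objective is therefore the closed convex function
$$
\hat J=\sum_i\mathcal I_{\mathcal C_i}+\Big\|\sum_iQ_ix_i\Big\|^2+\Big(\sum_it_i\Big)^2+\sum_{i\ge2}\|\mu_i\|^2+\Big\|\sum_{i\ge2}\mu_i\Big\|^2\ge0.
$$
At a zero of $\hat J$, all $\lambda_i$ equal some $\lambda$, $\sum_iQ_ix_i=0$, and $\sum_it_i=0$. The Fenchel–Young inequality gives
$$
t_i\ge f_i(x_i)+f_i^\star(-Q_i^T\lambda)\ge-\langle\lambda,Q_ix_i\rangle.
$$
The outer terms both sum to zero, so equality holds throughout. Hence $(x,\lambda)$ is a primal-dual solution and $t_i=-\langle\lambda,Q_ix_i\rangle$. Conversely, every primal-dual solution within the bounds gives a zero of $\hat J$.

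The set of minimizers of $\hat J$ is thus nonempty and bounded. As $\hat J$ is closed and convex, all its sublevel sets are bounded. Assumption 1 and (S) hold with $L=2$, and Theorem 1 applies in case (b). $\blacksquare$

**Remark 2.** All subproblems for (25) are convex, since $N^2/(2\kappa_1^k)>N$. Messages contain $2m+1$ numbers, and the penalties do not depend on the costs or on the matrices $Q_i$. The price is that agent 1 has a special role and that the subproblems involve conjugates. We claim no rate for Theorem 2.

## IV. Test Cases

The following instances have explicit trajectories and mark the limits of Theorem 1. Two-point sets were also used to prove tightness in [17]. Here a Perron eigenvector adapts them to the graph.

**Theorem 3.**
1. Fix any connected graph and any $L,\sigma,\rho>0$ violating (3). There is a scalar problem satisfying Assumption 1, with $g(w)=Lw^2/2$, and a run on this fixed graph in which $x^k$ has period two and $y_i^k-z_i^k\not\to0$.
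2. Let $g=\mathcal I_{\{0\}}$ and let $\sigma,\rho>0$ be arbitrary. There is a feasible nonconvex problem on a fixed graph with a run whose constraint violation does not vanish. There is also a strongly convex quadratic problem on a $T$-connected schedule with a run in which $x^k$ is unbounded. $\square$

We again normalize $\sigma=1$, and take $m=n_i=1$ and $Q_i=1$.

### A. Two-Level Devices

*Proof of part 1.* Put $c=NL$, and let $B,\Lambda,K$ be as in Lemma 3. Let $\beta$ be a positive Perron eigenvector of $D+3A$. Since (3) fails,
$$
\theta:=\frac\rho2\lambda_{\max}(D+3A)-\frac{1-c}{2+c}\ge0.
$$
Put $p^\circ=\Lambda\beta/2$, and let $f_i$ be the indicator of $\{p_i^\circ\pm(\kappa_i+\theta)\beta_i\}$. Consider
$$
y^k=(-1)^k\beta,\qquad z^k=\frac{c\,y^k}{2+c},\qquad s^k=-\frac{y^k}{2+c},
$$
$$
p^k=p^\circ-\tfrac12\Lambda y^k,\qquad x^k=p^\circ+(K+\theta I)y^k.
$$
Then $p^0=0$, and the $p$- and $s$-updates hold. The $z$-update is equivalent to $z^k=c(s^k+y^k-z^k)$, which also holds.

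Since $B-\Lambda/2=\rho(D+3A)/2$, we find $-r^{k+1}=p^\circ+\theta y^{k+1}$. Thus $x_i^{k+1}$ is a feasible point nearest to $-r_i^{k+1}$, and is the only one if $\theta>0$. Finally, $x^{k+1}+r^{k+1}=Ky^{k+1}$. This is therefore a run of Algorithm 1, with $y^k-z^k=2y^k/(2+c)$. $\blacksquare$

Hence (3) is necessary and sufficient for part 1 of Theorem 1 to hold for all problems satisfying Assumption 1 and all runs on a given fixed graph. As $\rho\downarrow0$, it reduces to $\sigma NL<1$, the centralized bound of [17]. On a $d$-regular graph it reads
$$
NL(\sigma+2\rho d)+4\rho d/\sigma<1.
$$
In particular, neither bound in (S) can be enlarged by a factor of eight.

### B. A Hard Balance Constraint

*Proof of part 2.* For the nonconvex example, take two agents joined by an edge. Use the preceding construction with $\beta=(1,1)$, $z^k=y^k$, $s^k=p^k=0$ and $\theta=1+2\rho$. The updates hold for $g=\mathcal I_{\{0\}}$. Both local sets are $\{\pm2\theta\}$, so the problem is feasible, but $|x_1^k+x_2^k|=4\theta$.

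For the convex example, take four always active agents with $f_i(x_i)=x_i^2/(2\varepsilon)$. The edges $\{1,2\}$ and $\{3,4\}$ are always present. The edges $\{1,3\}$ and $\{2,4\}$ are present when $T$ divides $k$. Start from $y^0=z^0=(1,1,-1,-1)$ and $s^0=0$.

This symmetry persists, $z^k=y^k$, $s^k=0$, and $x^k=-\varepsilon y^k$. With $\chi_k\in\{0,1\}$ indicating the additional edges, the variables of agent 1 obey
$$
p^{k+1}=p^k+2\rho\chi_ky^k,\qquad y^{k+1}=\frac{(1+2\rho)y^k-p^{k+1}}{1+2\rho+2\rho\chi_k+\varepsilon}.\tag{26}
$$
At $\varepsilon=0$, the matrix advancing $(y,p)$ by one period has trace
$$
1+\frac1{1+4\rho}-\frac{2\rho(T-1)}{1+2\rho}.
$$
Choose $T$ so that this is below $-2$, and then $\varepsilon>0$ so small that it remains so. The matrix has an eigenvalue of modulus greater than one.

The initial vector $(1,0)$ and its image are linearly independent, because the image has $p=2\rho$. Its orbit is therefore unbounded. By (26), boundedness of $y^k$ would imply boundedness of $p^k$. Hence $y^k$ and $x^k$ are unbounded. $\blacksquare$

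## V. Conclusion

For a smooth convex aggregate cost, bounded sublevel sets and explicitly bounded penalties, dual consensus ADMM is a descent method. It then solves convex problems on every recurrent schedule, and approaches stationarity for nonconvex agents on every $T$-connected schedule. On each fixed connected graph, the penalty range for the nonconvex guarantee is exact. A lifting extends convergence to the solution set to convex problems with hard coupling constraints, under the boundedness condition of Theorem 2. The exact penalty range for changing graphs, and extensions to delayed or one-way messages, remain open.
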